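\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ii}{\mathrm i}

\begin{document}
\begin{center}
{\Large\textbf{Minimax rates for an AR(1) model with intercept,\\[3pt]
rough errors and a possible infinite variance}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} We determine how far the least squares rates in an AR(1) model with a non-zero intercept can be improved when the error density is rough. The density is comparable to a fixed smooth one in the domain of attraction of the normal law. Its $L^2$ modulus of continuity has exact order $h^s$, where $s\in(0,1)\setminus\{1/4\}$ is given. We find the minimax rates, including their slowly varying factors, separately in the stationary, explosive, near unit root and moderate deviation cases. For a mildly explosive root $1+c/n^\alpha$, not knowing the density lowers the rate if and only if $\alpha>2s/(1+2s)$. For a mildly integrated root and an unknown density, the rate for the intercept is below $\sqrt n$ by a power of $n$ if and only if $(2-2s)/(1+2s)<\alpha<(4s-1)/(1+2s)$. For $s<1/2$ the intercept can be estimated in every case as accurately as by the sample mean with the root known.

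\section{Introduction}

The first order autoregression
\begin{equation}\label{mod}
y_t=\mu+\rho y_{t-1}+e_t,\qquad t=1,\dots,n,
\end{equation}
is the standard model for studying how persistence affects estimation. Here $y_0$ is a constant, $\mu\ne0$, and the errors are iid with mean zero. With $k=n^\alpha$ and $\alpha\in(0,1)$, the usual cases are
\begin{itemize}
\item P1) $|\rho|<1$; \quad P2) $|\rho|>1$;
\item P3) $\rho=1$; \quad P4) $\rho=1+c/n$ with $c\neq0$;
\item P5) $\rho=1+c/k$ with $c<0$; \quad P6) $\rho=1+c/k$ with $c>0$.
\end{itemize}

Least squares theory for moderate deviations was developed by \citet{PM}, and an intercept was included by \citet{WY} and \citet{Fei}. \citet{LL} treat all six cases for errors in the domain of attraction of the normal law. Up to slowly varying factors, their rates for $\rho$ are $\sqrt n$ under P1), $|\rho|^n$ under P2), $n^{3/2}$ under P3)--P4), $\max(\sqrt{nk},k^{3/2})$ under P5) and $k^{3/2}\rho^n$ under P6). Their rate for $\mu$ is $\sqrt n$ except under P5). There the joint limit is degenerate and the rate is $\max(\sqrt{n/k},\sqrt k)$, which can be as slow as $n^{1/4}$.

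Their assumptions concern only the mean and the tails of the errors, whereas the best possible rate also depends on the smoothness of the density. In regular stationary models only the constant can be improved, and the density need not be known for this \citep{Stone,Kreiss}. A known density with infinite Fisher information allows faster rates \citep{LeCam,IH}. The work closest to ours is that of \citet{CC}, on the centre of symmetry of a non-differentiable signal in Gaussian white noise. They obtain fast rates for an unknown signal and prove that these must be slower than the rates for a known one. For independent observations, \citet{KXZ}, \citet{CV} and \citet{CS} study adaptation to unknown symmetric noise. In particular, \citet{CV} show that the known-density rate is not always attainable, using densities that depend on $n$.

Model \eqref{mod} has three features that these papers do not cover. The regressor is a function of past errors, and its variance may be infinite. Moreover, under P5) and P6) the information on $\rho$ may lie in about $k$ observations, while all $n$ observations are informative about the density. We find the minimax rates over a class of densities with smoothness exactly $s\in(0,1)\setminus\{1/4\}$ and tails of a given order, defined by C1)--C3) below. The estimators may use the class and the case. The main findings are as follows.
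\begin{itemize}
\item Near the unit root, the rate for $\rho$ is $n^{1+3/(2+4s)}$ for $s>1/4$ and $n^{1+2/(1+4s)}$ for $s<1/4$. It never reaches $n^3$, although the known-density rate $n^{1+1/(2s)}$ can exceed any power of $n$.
\item Under P6), not knowing the density costs a power of $n$ exactly when $\alpha>2s/(1+2s)$. Under P5) it does so unless $1/(1+s)\le\alpha\le2s/(1+2s)$.
\item The slow rate for the intercept under P5) can be removed for every $\alpha$ if $s<1/2$. If $s>1/2$, a polynomial loss is unavoidable on an explicit interval around $\alpha=1/2$.
\end{itemize}

The main tool is a total variation bound for a multiscale random density under predictable shifts (Lemma~\ref{l:tv}). Priors made of randomly signed bumps, and a change of behaviour at smoothness $1/4$, are familiar from the estimation of quadratic functionals \citep{BR,BM}. Two-sided smoothness conditions appear in \citet{GN} and \citet{CC}. Our estimating function is an analogue of the derivative of the cumulated periodogram in the latter paper.

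Section 2 describes the methods and states the results. Section 3 contains the proofs, and Section 4 concludes.

\section{Methodology and main results}

Fix $s\in(0,1)\setminus\{1/4\}$, a density $g$ and a constant $A$. We assume the following.
\begin{itemize}
\item C1) $g$ is positive and continuously differentiable, has mean zero, and $g'/g$ is bounded. The function $l(x)=\int_{-x}^xv^2g(v)\,dv$ is slowly varying.
\item C2) The errors have a density $f$ with mean zero, and $g/2\le f\le2g$.
\item C3) $A^{-1}h^s\le\sup_{|d|\le h}\|f(\cdot+d)-f\|_2\le Ah^s$ for $0<h\le1$.
\end{itemize}
Let $\F$ be the class of these $f$. We take $A\ge A_0$, with $A_0$ from Lemma~\ref{l:prior}. The members of $\F$ are uniformly bounded and lie in the domain of attraction of the normal law. For example, $g$ may be logistic, or Student's $t_2$, for which $l(x)\sim2\log x$. For $x\ge1$ put
\[
b_x=\inf\{b\ge1:\ x\,l(b)\le b^2\}.
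\]
Then $x\,l(b_x)\le b_x^2$, with equality for large $x$, and $l(b_x)=x^{o(1)}$.

Let $M\not\ni0$ and $D$ be compact intervals of positive length. The parameter set $\Theta_n$ consists of the pairs $(\mu,\rho)$ with $\mu\in M$, and with $\rho\in D$ under P1)--P2) or $c\in D$ under P3)--P6). The interval $D$ lies in the range allowed by the case, and $\alpha$ is fixed. We merge P3) with P4) by allowing $0\in D$. Under P1) we put $k=1$.

For $\vartheta\in\{\mu,\rho\}$ and positive numbers $r_n=r_n(\rho)$, let
\[
\mathcal R_n(x)=\inf_{\tilde\vartheta}\ \sup_{f\in\F}\ \sup_{\Theta_n}P\big(r_n|\tilde\vartheta-\vartheta|>x\big).
\]
For the problem with \emph{known} $f$, the infimum and the supremum over $f$ are interchanged. We call $r_n$ the \emph{minimax rate} if
\begin{equation}\label{def}
\lim_{x\downarrow0}\liminf_{n\to\infty}\mathcal R_n(x)\ge\tfrac12
\qquad\text{and}\qquad
\lim_{x\to\infty}\limsup_{n\to\infty}\mathcal R_n(x)=0 .
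\end{equation}

Put $N=n^{1/(1+2s)}$. The rates are built from the following quantities.
\begin{center}
\begin{tabular}{llll}
\toprule
 & $\Gamma(m)$ & $K$ & $\Lambda_n$\\
\midrule
$f$ known & $m^{1/(2s)}$ & $k$ & $n^{1/(2s)}\,b_k$\\[2pt]
$f$ unknown, $s<1/4$ & $\min\{m^{1/(2s)},(mn)^{1/(1+4s)}\}$ & $k$ & $n^{2/(1+4s)}\,b_k$\\[2pt]
$f$ unknown, $s>1/4$ & $\min\{m^{1/(2s)},m^{1/2}N^{1-s}\}$ & $\min(n,Nk)$ & $N^{3/2}\sqrt{k\,l(b_K)}$\\
\bottomrule
\end{tabular}
\end{center}
In each row $\Lambda_n=b_K\Gamma(nk/K)$ for large $n$. We also set
\[
\sigma(h)=\begin{cases}h^{2s},&f\text{ known},\\ \min(h^{2s},nh^{1+4s}),&f\text{ unknown}.\end{cases}
\]
Let $\omega=\sigma$ in the first two rows and $\omega(h)=\min(h^{2s},N^{2-2s}h^2)$ in the third. Then
\begin{equation}\label{omega}
m\,\omega(1/\Gamma(m))=1,\qquad \omega(h)/h^{2s}\text{ is non-decreasing}.
\end{equation}

Throughout, $C$ and $c_1$ are positive constants that may change from line to line. All bounds, including $O_p$ and $o_p$ statements, are uniform over $\Theta_n\times\F$. Let $\phi$ be the characteristic function of $e_1$, and let $u_t=\sum_{i=1}^t\rho^{t-i}e_i$.

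\begin{lemma}\label{l:basic}
Suppose that C1)--C3) hold.
\begin{itemize}
\item[i)] $\int_0^{1/h}(hu)^2|\phi(u)|^2du\asymp h^{2s}$ for $0<h\le1$.
\item[ii)] If $a_t$ is predictable and $\sum_{t\le J}a_t^2\le m$, then $E\max_{j\le J}|\sum_{t\le j}a_te_t|\le C\sqrt{m\,l(b_J)}$.
\item[iii)] $P(\sum_{t\le J}e_t^2\ge b_J^2/4)\to1$ as $J\to\infty$.
\item[iv)] Under P1) and P5), $E\min(1,u_t^2/x^2)\le Ck\,l(x)/x^2$ for $x\ge1$, and $u_t=O_p(b_k)$. Uniformly over blocks of $J\ge k$ consecutive times, $\max|u_t|=O_p(b_J)$ and $\sum u_t^2=O_p(kb_J^2)$.
\end{itemize}
\end{lemma}

\subsection{A least favourable family of densities}

Let $\psi\not\equiv0$ be smooth and supported in $(0,1/2)$, with $|\psi|\le1$ and $\int\psi=0$. For an integer $B\ge2$ put $h_j=B^{-j}$, and choose $\kappa>0$ with $\kappa\sum_{j\ge1}h_j^s\le\frac14\min_{[-3,3]}g$. For signs $\xi_{ji}=\pm1$ define
\[
f_\xi=g+\sum_{j\ge1}\sum_{0\le i<B^j}\xi_{ji}\psi_{ji},\qquad
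\psi_{ji}(x)=\kappa h_j^s\,\psi(|x|/h_j-i).
\]
These densities do not depend on $n$. By a \emph{random} $\xi$ we mean independent fair signs.

\begin{lemma}\label{l:prior}
There are $B$ and $A_0$ such that every $f_\xi$ is a density with mean zero, satisfies $\frac34g\le f_\xi\le\frac54g$, and satisfies C3) with $A_0/2$ in place of $A$.
\end{lemma}

\begin{lemma}\label{l:tv}
Let $d_t$ be any measurable function of $\epsilon_1,\dots,\epsilon_{t-1}$, and let $\xi$ be random. Let $P_0$ and $P_1$ be the laws of $(\epsilon_1,\dots,\epsilon_n)$ when the density of $\epsilon_t$ given $\xi$ and the past is $f_\xi$ and $f_\xi(\cdot-d_t)$, respectively. For an event $G$ put
\[
V(h)=E_0\Big[1_G\sum_{t=1}^n\min(1,d_t^2/h^2)\Big].
\]
Then, with $\sigma(h)=\min(h^{2s},nh^{1+4s})$,
\[
\TV(P_0,P_1)\le P_0(G^c)+C\sum_{j\ge0}\{\sigma(h_j)V(h_j)\}^{1/3}.
\]
For a fixed $\xi$ the same bound holds with $\sigma(h)=h^{2s}$.
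\end{lemma}

\subsection{Construction of the estimators}

A \emph{design} consists of a non-random time $n_0$, a scale $\hat X>0$ computed from $y_0,\dots,y_{n_0}$, and indicators $I_t$ computed from $y_0,\dots,y_{t-1}$, with $I_t=0$ for $t\le n_0$. For a centring $\nu_0$, which may depend on $y_0,\dots,y_{n_0}$ and on $(\mu,\rho)$, put
\[
a_t=I_t(y_{t-1}-\nu_0)/\hat X,\qquad Q=\sum_{t,v}I_tI_v(a_t-a_v)^2 .
\]
Call a pair of sequences $(X,m)$ \emph{available} if for each $\varepsilon>0$ there are designs, centrings and a constant $L$ such that, for large $n$, the event
\begin{equation}\label{design}
\hat X\ge X/L,\qquad \max_t|a_t|\le1,\qquad \sum_ta_t^2\le Lm,\qquad Q\ge nm/L
\end{equation}
has probability at least $1-\varepsilon$. Here $X$ may depend on $\rho$. Informally, the sample is as useful as one with $m$ regressors of size $X$.

\begin{lemma}\label{l:design}
The following pairs are available: $(b_K,nk/K)$ under P1) and P5); $(n,n)$ under P3)--P4); $(k,k)$ under P5) with $\alpha>1/2$; and $(k\rho^n,k)$ under P6).
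\end{lemma}

For a candidate $(\mu',\rho')$ let $z_t=y_t-\mu'-\rho'y_{t-1}$. When $f$ is unknown we use
\[
T_h(\rho')=\sum_{t,v}I_tI_v(a_t-a_v)\int_0^{1/h}hu\,\sin\{u(z_t-z_v)\}\,du ,
\]
which involves neither $\mu'$ nor $\nu_0$. Let $\rho_0$ be the least squares estimator from the observations with $I_t=1$. Put $\Delta_i=\frac12(\frac34)^i$. Let $H_i=2\Delta_i$ if $s<1/4$ and $H_i=\max(2\Delta_i,1/N)$ if $s>1/4$. The estimator is
\begin{equation}\label{est}
\tilde\rho=\lim_{i\to\infty}\rho_i,\qquad
\rho_{i+1}=\rho_i+\frac{\Delta_i}{4\hat X}\sgn T_{H_i}(\rho_i).
\end{equation}
A version for known $f$ is given in the proof of the next lemma.

\begin{lemma}\label{l:upper}
If $(X,m)$ is available and $n^\gamma\le m\le n$ for some $\gamma>0$, then the second relation in \eqref{def} holds for $\rho$ with $r_n=X\Gamma(m)$, both for known and for unknown $f$.
\end{lemma}

\subsection{Minimax theory for the root}

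\begin{theorem}\label{t:root}
Under C1)--C3), both for known and for unknown $f$, the minimax rate for $\rho$ is
\[
r_n=\begin{cases}
\Lambda_n&\text{under P1)},\\
|\rho|^n&\text{under P2)},\\
n\,\Gamma(n)&\text{under P3)--P4)},\\
\max\{\Lambda_n,\ k\,\Gamma(k)\}&\text{under P5)},\\
k\rho^n\,\Gamma(k)&\text{under P6)}.
\end{cases}
\]
\end{theorem}

\begin{remark}
Setting $s=1$ formally gives the least squares rates, up to slowly varying factors. These rates can therefore be improved on $\F$ by a power of $n$ in every case except P2).
\end{remark}

\begin{remark}
The known and unknown versions of $\Gamma(m)$ agree exactly when $m\le n^{2s/(1+2s)}$, and the two versions of $\Lambda_n$ always differ by a power of $n$. Hence not knowing $f$ always costs a power of $n$ under P1) and P3)--P4). Under P6) it does so if $\alpha>2s/(1+2s)$, and otherwise the rate is unchanged. Under P5) no power is lost if and only if $1/(1+s)\le\alpha\le2s/(1+2s)$. This window is non-empty only for $s\ge1/\sqrt2$.
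\end{remark}

\begin{remark}
The effect of an infinite variance also changes at $s=1/4$. Take P1), unknown $f$, and the $t_2$ density for $g$. The rate is $n^{3/(2+4s)}\sqrt{\log n}$ for $s>1/4$. For $s<1/4$ it is $n^{2/(1+4s)}$, as with a finite variance.
\end{remark}

The lower bound does not require the density to change with $n$.

\begin{theorem}\label{t:fixed}
Assume C1), let $r_n$ be the rate in Theorem~\ref{t:root} for unknown $f$, and let $x_n\downarrow0$. For every sequence of estimators $\tilde\rho_n$, almost every $\xi$ satisfies
\[
\limsup_{n\to\infty}\ \sup_{\Theta_n}P_{f_\xi}\big(r_n|\tilde\rho_n-\rho|>x_n\big)=1 .
\]
\end{theorem}

\begin{remark}
\citet{CS} note that the example of \citet{CV} does not exclude asymptotic adaptation at each fixed symmetric density. If $g$ is symmetric, so is every $f_\xi$. Whenever the two rates in Theorem~\ref{t:root} differ by a power of $n$, Theorem~\ref{t:fixed} thus excludes such adaptation in model \eqref{mod}, for rates that hold uniformly in $(\mu,\rho)$.
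\end{remark}

\subsection{Minimax theory for the intercept}

Let
\[
\mathcal A_s=\Big\{\alpha:\ \frac{2-2s}{1+2s}\le\alpha\le\frac{4s-1}{1+2s}\Big\}.
\]
This set is empty for $s<1/2$ and is an interval centred at $1/2$ for $s\ge1/2$.

\begin{theorem}\label{t:mu}
Suppose that C1)--C3) hold and $f$ is unknown, and let $r_n$ be as in Theorem~\ref{t:root}.
\begin{itemize}
\item[1)] The minimax rate for $\mu$ is $\sqrt{n/l(b_n)}$ under P1)--P4) and P6). Under P5) it is
\[
\min\big\{\sqrt{n/l(b_n)},\ r_n/k\big\},
\]
which is below $\sqrt n$ by a power of $n$ if and only if $\alpha$ is an interior point of $\mathcal A_s$.
\item[2)] Except under P5) with $\alpha\in\mathcal A_s$, there is an estimator with
\[
\tilde\mu-\mu=\frac1n\sum_{t=1}^ne_t+o_p(n^{-1/2}).
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $s<1/2$, part 2) gives the same normal limit with the same normalization in all six cases. It is the limit of the mean of $y_t-\rho y_{t-1}$ with $\rho$ known. For $s>1/2$, part 1) shows that this rate cannot be attained uniformly on $\Theta_n\times\F$ for every $\alpha$.
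\end{remark}

\section{Detailed proofs of the main results}

We use the following standard consequences of slow variation \citep{BGT}. As $x\to\infty$,
\begin{equation}\label{kar}
\int_{|v|>x}|v|g(v)\,dv=o(l(x)/x),\qquad \int_{|v|\le x}v^4g(v)\,dv=o(x^2l(x)).
\end{equation}
Potter's bound states that $l(\lambda x)\le C_\gamma\lambda^\gamma l(x)$ for $\lambda,x\ge1$ and $\gamma>0$.

\begin{proof}[Proof of Lemma~\ref{l:basic}]
i) Let $H(U)=\int_0^Uu^2|\phi|^2du$. By Plancherel's theorem,
\[
\|f(\cdot+d)-f\|_2^2=\frac4\pi\int_0^\infty\sin^2(ud/2)|\phi(u)|^2du .
\]
Taking $d=1/U$ gives $H(U)\le CU^{2-2s}$ for $U\ge1$. Summing over dyadic intervals gives $\int_U^\infty|\phi|^2\le CU^{-2s}$. For $U\ge L\geq1$, the lower bound in C3) at $h=L/U$ now yields
\[
A^{-2}L^{2s}U^{-2s}\le L^2U^{-2}H(U)+CU^{-2s}.
\]
For a large fixed $L$ this gives $H(U)\ge c_1U^{2-2s}$. For $1\le U\le L$ use $|\phi(u)|\ge1-uE|e_1|$.

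ii) Write $e_t=e_t'+e_t''$, where $e_t'$ is the centred version of $e_t1(|e_t|\le x)$. By C2) and \eqref{kar}, $E(e_t')^2\le2l(x)$ and $E|e_t''|\le Cl(x)/x$ for $x\ge1$. Take $x=b_J$. Doob's inequality handles the part with $e_t'$. The other part has expectation at most $C\sqrt{Jm}\,l(b_J)/b_J\le C\sqrt{m\,l(b_J)}$.

iii) For large $J$, the sum $\sum_{t\le J}e_t^21(|e_t|\le b_J)$ has mean at least $b_J^2/2$. Its variance is $o(b_J^4)$ by \eqref{kar}.

iv) Split $u_t=u_t'+u_t''$ at level $x$ as in ii). The first bound follows from $\sum_i|\rho|^i\le Ck$ and
\[
\min(1,u_t^2/x^2)\le2(u_t')^2/x^2+2|u_t''|/x .
\]
With Potter's bound it gives $u_t=O_p(b_k)$. Summation by parts gives
\[
|u_{t+j}|\le|u_t|+C\max_{i\le j}|e_{t+1}+\dots+e_{t+i}|,
\]
so ii) yields the bound on the maximum. When that maximum is at most $Lb_J$ with $L\ge1$, we have $u_t^2\le L^2b_J^2\min(1,u_t^2/b_J^2)$. The sum of the right side over the block has expectation at most $CL^2kb_J^2$.
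\end{proof}

Put $\nu=\mu/(1-\rho)$ under P1), P5) and P6), so that $|\nu|\asymp k$, and put $\nu=0$ otherwise. Uniformly in $0\le t\le n$,
\begin{equation}\label{path}
y_t-\nu=\begin{cases}
(y_0-\nu)\rho^t+u_t&\text{under P1) and P5)},\\
O_p(1)\,|\rho|^t&\text{under P2)},\\
\mu\sum_{0\le i<t}\rho^i+O_p(b_n)&\text{under P3)--P4)},\\
-\nu\rho^t\{1+o_p(1)\}&\text{under P6)}.
\end{cases}
\end{equation}
To see this, write $u_t=\rho^t\sum_{i\le t}\rho^{-i}e_i$. Under P2) use $E|e_i|\le C$, and in the last two cases use Lemma~\ref{l:basic}\,ii).

\begin{proof}[Proof of Lemma~\ref{l:prior}]
Each $\psi_{ji}$ is even, is supported in $[-1,1]$ and has integral zero. For fixed $j$ the supports are disjoint. By the choice of $\kappa$, only C3) remains to be checked.

The function $\pi_j=\sum_i\xi_{ji}\psi_{ji}$ satisfies
\[
\|\pi_j(\cdot+d)-\pi_j\|_2\le C_\psi\kappa h_j^s\min(1,|d|/h_j),
\]
where $C_\psi$ depends only on $\psi$. Also $\|g(\cdot+d)-g\|_2\le C|d|$. Summing over $j$ gives the upper bound.

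For $d=h_j/2$, the functions $\pi_j(\cdot+d)$ and $\pi_j$ have disjoint supports on $(0,\infty)$. Their distance is therefore at least $\kappa h_j^s\|\psi\|_2$. The other levels contribute at most $C_\psi\kappa h_j^s\sum_{i\ge1}(B^{-is}+B^{-i(1-s)})$, which is less than half of this for large $B$. The contribution of $g$ is $o(h_j^s)$. So the lower bound holds at $h=h_j$ for large $j$, uniformly in $\xi$. Monotonicity in $h$ extends it to $(0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:tv}]
\emph{Step 1: stopping.} Put
\[
w_{jt}=\min(1,|d_t|/h_j),\qquad W_j=V(h_j)^{2/3}\sigma(h_j)^{-1/3}.
\]
We may assume $V(1)<1$, so that $W_0<1$. Let $\tau$ be the first $t$ such that $\sum_{v\le t}w_{jv}^2>W_j$ for some $j\geq0$. By Markov's inequality,
\[
P_0(\tau\le n)\le P_0(G^c)+\sum_j\{\sigma(h_j)V(h_j)\}^{1/3}.
\]
The shifts $d_t1(t<\tau)$ are predictable. They define a law $P_1^*$ that agrees with $P_1$ on $\{\tau>n\}$, so $\TV(P_0,P_1)\le\TV(P_0,P_1^*)+P_0(\tau\le n)$. It therefore suffices to prove
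\begin{equation}\label{goal}
\TV(P_0,P_1)\le C\sum_j\{\sigma(h_j)W_j\}^{1/2}
\end{equation}
when $\sum_tw_{jt}^2\le W_j$ for all $j$ and all paths. In particular $|d_t|<1$. We may also keep only finitely many levels of $f_\xi$ and pass to the limit, since the series converges in $L^1$ uniformly in $\xi$.

\emph{Step 2: a path from $P_0$ to $P_1$.} We slide the bumps that are wider than the shift. The other bumps are faded out and then faded in at their new position. For $\lambda\in[0,1]$ let
\[
\varphi_{jit}(x)=\begin{cases}
\psi_{ji}(x-\lambda d_t),&|d_t|\le h_j,\\
|1-2\lambda|\,\psi_{ji}\big(x-d_t1(\lambda>\frac12)\big),&|d_t|>h_j.
\end{cases}
\]
Given $\xi$ and the past, let $\epsilon_t$ have the density
\[
p_t=g(\cdot-\lambda d_t)+\sum_{j,i}\xi_{ji}\varphi_{jit}.
\]
This gives $P_0$ at $\lambda=0$ and $P_1$ at $\lambda=1$.

A dot denotes the derivative in $\lambda\neq1/2$, with the observations held fixed. For fixed $j$ and $t$, the functions $\varphi_{jit}$ and $\dot\varphi_{jit}$ vanish outside a subset of $[-2,2]$ of measure at most $h_j$, and these sets are disjoint in $i$. Moreover,
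\begin{equation}\label{phi}
\int\varphi_{jit}=\int\dot\varphi_{jit}=0,\qquad |\varphi_{jit}|\le\kappa h_j^s,\qquad|\dot\varphi_{jit}|\le Ch_j^sw_{jt}.
\end{equation}
By the choice of $\kappa$, we have $p_t\ge\frac34g(\cdot-\lambda d_t)$. This remains true if the signs are replaced by numbers in $[-1,1]$.

The score given $\xi$ is $\sum_{j\ge0}Z_j$, where
\[
Z_0=-\sum_t\frac{d_t\,g'(\epsilon_t-\lambda d_t)}{p_t(\epsilon_t)},\qquad
Z_j=\sum_t\sum_i\frac{\xi_{ji}\dot\varphi_{jit}(\epsilon_t)}{p_t(\epsilon_t)} .
\]
The mixture likelihood is Lipschitz in $\lambda$, and its score is the conditional expectation of $\sum_jZ_j$ given the observations. Hence
\begin{equation}\label{score}
\TV(P_0,P_1)\le\int_0^1\sum_j\big\|E_\lambda[Z_j\mid\epsilon_1,\dots,\epsilon_n]\big\|_{L^2(P_\lambda)}\,d\lambda .
\end{equation}
Given $\xi$, each $Z_j$ is a sum of martingale differences bounded by $Ch_j^sw_{jt}$. Thus $E_\lambda Z_j^2\le Ch_j^{2s}W_j$. This proves \eqref{goal} for fixed $\xi$. For random $\xi$ it handles all levels with $nh_j^{1+2s}\ge1$.

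\emph{Step 3: the fine levels.} Fix $\lambda$ and a level $j$ with $nh_j^{1+2s}<1$, and drop both indices. Let $\G_t$ be generated by $\epsilon_1,\dots,\epsilon_t$ and the signs of all other levels. By \eqref{score} and Jensen's inequality, it remains to show that
\begin{equation}\label{fine}
E\{E[Z\mid\G_n]^2\}\le Cnh^{1+4s}W .
\end{equation}
Let $p_t^\circ=p_t-\sum_i\xi_i\varphi_{it}$, which is $\G_{t-1}$-measurable, and put
\[
x_{it}=\varphi_{it}(\epsilon_t)/p_t^\circ(\epsilon_t),\qquad
x_{it}'=\dot\varphi_{it}(\epsilon_t)/p_t^\circ(\epsilon_t).
\]
Then $|x_{it}|\le\min(1/3,Ch^s)$. For each $t$, the pair $(x_{it},x'_{it})$ is non-zero for at most one $i$. So $p_t(\epsilon_t)=p_t^\circ(\epsilon_t)\prod_i(1+\xi_ix_{it})$. It follows that the $\xi_i$ are independent given $\G_t$, with means
\[
\theta_{it}=\tanh\Big(\sum_{v\le t}\operatorname{artanh}x_{iv}\Big).
\]
Take the logarithmic derivative, in the direction $(x_{it}')_t$, of the algebraic identity
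\[
\tfrac12\prod_t(1+x_{it})+\tfrac12\prod_t(1-x_{it})=\prod_t(1+\theta_{i,t-1}x_{it}).
\]
The left side gives $E[\sum_t\xi_ix_{it}'/(1+\xi_ix_{it})\mid\G_n]$. Summing over $i$, we obtain
\begin{equation}\label{mart}
E[Z\mid\G_n]=\sum_t\frac{\sum_i\{\theta_{i,t-1}\dot\varphi_{it}(\epsilon_t)+\theta_{i,t-1}'\varphi_{it}(\epsilon_t)\}}{\bar p_t(\epsilon_t)},
\end{equation}
where
\[
\theta_{it}'=(1-\theta_{it}^2)\sum_{v\le t}\frac{x_{iv}'}{1-x_{iv}^2},\qquad
\bar p_t=p_t^\circ+\sum_i\theta_{i,t-1}\varphi_{it}.
\]
Here $\bar p_t$ is the density of $\epsilon_t$ given $\G_{t-1}$. By \eqref{phi}, the terms of \eqref{mart} are martingale differences for $(\G_t)$, and
\begin{equation}\label{var}
E\{E[Z\mid\G_n]^2\}\le Ch^{1+2s}\,E\sum_t\sum_i\{\theta_{i,t-1}^2w_t^2+(\theta_{i,t-1}')^2\}.
\end{equation}

Each $\theta_{it}$ is a martingale started at zero, and
\[
\sum_i(\theta_{it}-\theta_{i,t-1})^2\le4\sum_ix_{it}^2\le Ch^{2s}.
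\]
By Doob's inequality, $E\sum_i\max_t\theta_{it}^2\le Cnh^{2s}$. Since $\sum_tw_t^2\le W$, the first part of the expectation in \eqref{var} is at most $Cnh^{2s}W$.

Given $\xi$ and the past, $x_{iv}'/(1-x_{iv}^2)$ has second moment at most $Ch^{1+2s}w_v^2$. Its conditional mean is
\[
\int\frac{\dot\varphi_{iv}}{1-\xi_i\varphi_{iv}/p_v^\circ}
=\int\dot\varphi_{iv}\,\frac{\xi_i\varphi_{iv}}{p_v^\circ-\xi_i\varphi_{iv}}=O(h^{1+2s}w_v).
\]
Separate the martingale part from the sum of the conditional means, and use $(\sum_vw_v)^2\le nW$. This gives
\[
E(\theta_{it}')^2\le Ch^{1+2s}W+Cnh^{2+4s}W\le Ch^{1+2s}W .
\]
There are $n/h$ pairs $(t,i)$, so the second part of the expectation in \eqref{var} is also at most $Cnh^{2s}W$. This proves \eqref{fine}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:design}]
Note that
\begin{equation}\label{Q}
Q/2=\sum_tI_t\sum_ta_t^2-\Big(\sum_ta_t\Big)^2=\Big(\sum_tI_t\Big)\min_\beta\sum_tI_t(a_t-\beta)^2 .
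\end{equation}
For the last three pairs take $I_t=1(t>n_0)$, $\nu_0=\nu$ and a large constant $C$, and use \eqref{path}.

Under P3)--P4) take $n_0=0$ and $\hat X=Cn$. Then $a_t=(\mu/C)\int_0^{t/n}e^{cv}dv+o_p(1)$ uniformly in $t$, which gives \eqref{design}.

Under P6) take $n_0=\lfloor n/2\rfloor$ and $\hat X=C(1+y_{n_0}^2)/k$. With probability tending to one, $\hat X\asymp k\rho^n$ and $1\ge|a_t|\asymp\rho^{t-n}$ for all $t>n_0$. Hence $\sum a_t^2\asymp k$ and $(\sum a_t)^2=O(k^2)=o(nk)$.

Under P5) with $\alpha>1/2$ take $n_0=0$ and $\hat X=Ck$. Lemma~\ref{l:basic}\,iv) gives $\max|u_t|=o_p(k)$ and $\sum u_t^2=o_p(k^3)$. So $a_t$ differs from $(y_0-\nu)\rho^{t-1}/\hat X$ by terms with maximum $o_p(1)$ and sum of squares $o_p(k)$. The centred sum of squares of the latter sequence has order $k$, and \eqref{design} follows.

For the first pair take
\[
n_0=\lfloor n/2\rfloor,\qquad\nu_0=y_{n_0},\qquad\hat X=L_2b_K,\qquad I_t=1(t>n_0,\ |y_{t-1}-y_{n_0}|\le\hat X),
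\]
with $L_2\ge1$ chosen below. Let $x_t=y_t-\nu$. For $t\ge n_0$ and large $n$ we have $|x_t-u_t|\le1$, so Lemma~\ref{l:basic}\,iv) also holds for $x_t$. In particular,
\[
E\sum_ta_t^2\le Cnk\,l(\hat X)/\hat X^2\le Cnk/K.
\]

It remains to bound $Q$ from below. Cut the times after $n_0$ into blocks of length $J=\lceil\max(L_1k,K/4)\rceil$. For large $n$ there are at least $n/(4J)$ complete blocks. Label the times of one block $1,\dots,J$. From $x_t=\rho x_{t-1}+e_t$ we get
\begin{align*}
(1-\rho^2)\sum x_{t-1}^2&=\sum e_t^2+x_0^2-x_J^2+2\rho\sum x_{t-1}e_t,\\
(1-\rho)\sum x_{t-1}&=x_0-x_J+\sum e_t .
\end{align*}
By Lemma~\ref{l:basic}, uniformly in $J\ge k$,
\[
x_J^2=O_p(b_J^2k/J),\qquad \sum x_{t-1}e_t=O_p\big(b_J^2\sqrt{k/J}\big),\qquad
\frac1J\Big(\sum x_{t-1}\Big)^2=O_p(k^2b_J^2/J).
\]
For the middle bound, apply part ii) after stopping just before $\sum x_{t-1}^2$ exceeds a large multiple of $kb_J^2$.

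Now use part iii) and $J\ge L_1k$. For large $L_1$, the centred sum of squares of the $x_{t-1}$ in the block is at least $c_1kb_J^2$ with probability at least $1-\varepsilon$. With $L_1$ fixed we have $J\asymp K$. For large $L_2$, all $I_t$ in the block then equal one with probability at least $1-\varepsilon$. By Markov's inequality, with probability at least $1-4\varepsilon$ half or more of the blocks have both properties. In that event $\sum I_t\ge n/8$, and the minimum in \eqref{Q} is at least $c_1nk/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:upper}]
Fix $\varepsilon$ and the corresponding designs. Constants may depend on $L$. For the analysis, set $I_t=a_t=0$ from the first time at which $|a_t|>1$ or $\sum_{v\le t}a_v^2>Lm$. This change is predictable and has no effect on the event \eqref{design}. Moment bounds below are unconditional, and pathwise arguments refer to that event.

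For a candidate $(\mu',\rho')$ put
\[
w_0=\mu'-\mu+(\rho'-\rho)\nu_0,\qquad w=(\rho'-\rho)\hat X,\qquad R=\sqrt n|w_0|+\sqrt m|w| .
\]
Then $z_t=e_t-w_0-wa_t$ when $I_t=1$. The Gram matrix of the vectors $(I_t/\sqrt n)_t$ and $(a_t/\sqrt m)_t$ has trace at most $1+L$ and determinant at least $1/(2L)$. Hence
\begin{equation}\label{gram}
\sum_tI_t(w_0+wa_t)^2\ge c_1R^2 .
\end{equation}
At the least squares estimator the left side equals $w_0\sum I_te_t+w\sum a_te_t$. By Lemma~\ref{l:basic}\,ii), this estimator has $R=O_p(\sqrt{l(b_n)})$, and so $|w_0|+|w|=o_p(1)$.

Let $\zeta_t(u)=e^{\ii ue_t}-\phi(u)$. Integrals and norms in $u$ are over $(0,1/h)$, where $h\le1$. For any function $F$ determined by the past, Plancherel's theorem gives
\begin{equation}\label{planch}
E\Big[\Big|\int F\zeta_t\Big|^2\,\Big|\,e_1,\dots,e_{t-1}\Big]\le2\pi\|f\|_\infty\|F\|_2^2 .
\end{equation}

\emph{Unknown $f$.} We have
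\[
T_h=2\operatorname{Im}\sum_{t\ne v}a_tI_v\int hu\,e^{-\ii uw(a_t-a_v)}e^{\ii u(e_t-e_v)}du .
\]
Let $\bar T_h$ be the same expression with $|\phi(u)|^2$ in place of $e^{\ii u(e_t-e_v)}$, that is,
\[
\bar T_h=-\sum_{t,v}I_tI_v(a_t-a_v)\int hu\,|\phi(u)|^2\sin\{uw(a_t-a_v)\}\,du .
\]
If $|w|\le h/2$, the argument of the sine lies in $[-1,1]$. Lemma~\ref{l:basic}\,i) then gives
\begin{equation}\label{signal}
-\sgn(w)\,\bar T_h\ge c_1nm|w|h^{2s-1}.
\end{equation}
We claim that
\begin{equation}\label{noise}
E\sup_{|w|\le h}|T_h-\bar T_h|^2\le Cm(n^2h^{2s}+n/h)\le Cmn^2h^{4s}/\sigma(h).
\end{equation}

Expand $e^{-\ii uwa_t}$ and $e^{\ii uwa_v}$ in power series. For $|w|\le h$ this gives
\[
|T_h-\bar T_h|\le2\sum_{p,q\ge0}\frac{|Y_{pq}|}{p!\,q!},\qquad
Y_{pq}=\sum_{t\ne v}\beta_t\beta'_v\int\chi\,(\zeta_t\bar\phi+\phi\bar\zeta_v+\zeta_t\bar\zeta_v),
\]
where $\beta_t=a_t^{p+1}$, $\beta'_v=I_va_v^q$ and $\chi(u)=(hu)^{1+p+q}$. The weights are predictable, with $\sum\beta_t^2\le Lm$ and $|\beta_v'|\le1$.

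The variables $U_t=\int\chi\zeta_t\bar\phi$ are iid and centred. By \eqref{planch} and Lemma~\ref{l:basic}\,i), $E|U_t|^2\le Ch^{2s}$. The first two parts of $Y_{pq}$ add up to
\[
\Big(\sum_v\beta_v'\Big)\sum_t\beta_tU_t+\Big(\sum_t\beta_t\Big)\sum_v\beta_v'\bar U_v-\sum_t\beta_t\beta_t'(U_t+\bar U_t).
\]
Since $|\sum\beta_v'|\le n$ and $|\sum\beta_t|\le\sqrt{Lnm}$, this has second moment at most $Cmn^2h^{2s}$.

In the third part, the terms with $v<t$ form a martingale in $t$. By \eqref{planch} and Doob's inequality in $L^2(0,1/h)$, its second moment is at most
\[
CE\sum_t\beta_t^2\Big\|\sum_{v<t}\beta_v'\zeta_v\Big\|_2^2\le Cm\,E\max_t\Big\|\sum_{v<t}\beta_v'\zeta_v\Big\|_2^2\le Cmn/h .
\]
The terms with $t<v$ form a martingale in $v$. Its second moment is at most $C\sum_vE\|\sum_{t<v}\beta_t\zeta_t\|_2^2\le Cmn/h$. These bounds are uniform in $p$ and $q$, so \eqref{noise} follows.

Say that step $i$ of \eqref{est} \emph{fails} if $\sgn T_{H_i}\ne-\sgn w$ for some $w$ with $\Delta_i/2\le|w|\le\Delta_i$. By \eqref{signal} and \eqref{noise}, the probability that \eqref{design} holds and step $i$ fails is at most
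\[
\frac{CH_i^2}{m\Delta_i^2\sigma(H_i)}\le\frac C{m\,\omega(\Delta_i)} .
\]
Let $x\ge1$. By \eqref{omega}, the sum of these bounds over the $i$ with $\Delta_i\ge x/\Gamma(m)$ is at most $Cx^{-2s}$.

Suppose that $\hat X|\rho_i-\rho|\le\Delta_i$ and step $i$ does not fail. Then $\hat X|\rho_{i+1}-\rho|\le3\Delta_i/4=\Delta_{i+1}$, because either $|w|\le\Delta_i/2$ or the step goes towards $\rho$. The hypothesis on $\rho_0$ holds with probability tending to one. All steps from the $i$th onwards move $w$ by at most $\Delta_i$ in total. Hence
\[
\hat X|\tilde\rho-\rho|\le2x/\Gamma(m)
\]
with probability at least $1-\varepsilon-Cx^{-2s}-o(1)$. Let $n\to\infty$, then $x\to\infty$, and finally $\varepsilon\to0$.

\emph{Known $f$.} Let $\Psi_h(\mu',\rho')=\operatorname{Re}\sum_tI_t\int e^{\ii uz_t}\bar\phi(u)\,du$. For $|w_0|+|w|\le h$,
\begin{align}
\Psi_h(\mu',\rho')-\Psi_h(\mu,\rho)&=\operatorname{Re}\sum_tI_t\int(e^{-\ii u(w_0+wa_t)}-1)(|\phi|^2+\zeta_t\bar\phi)\nonumber\\
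&\le-c_1h^{2s-2}R^2+Y_hh^{s-1}R,\label{known}
\end{align}
where $Y_h$ does not depend on the candidate and $EY_h^2\le C$. The first term comes from Lemma~\ref{l:basic}\,i) and \eqref{gram}. For the second, expand in powers of $w_0/h$ and $w/h$. For $p+q\ge1$, the coefficient of $(w_0/h)^p(w/h)^q/(p!\,q!)$ is bounded by
\[
\Big|\sum_tI_ta_t^q\int(hu)^{p+q}\zeta_t\bar\phi\Big| .
\]
By \eqref{planch}, this has second moment at most $Cnh^{2s}$ if $q=0$ and at most $Cmh^{2s}$ if $q\ge1$.

Let $y^*$ be the first $y_{t-1}$ with $I_t=1$, and use the observable norm $|\mu'+\rho'y^*|+\hat X|\rho'|$. In this norm, the distance of a candidate from $(\mu,\rho)$ is within a factor two of $|w_0|+|w|$. Start from the least squares estimator. For $h=1,\frac12,\frac14,\dots$, move to a maximizer of $\Psi_h$ in the closed ball of radius $h/4$ around the current point. The limit is the estimator.

If the current point is within $h/4$ of $(\mu,\rho)$, then \eqref{known} applies on the whole ball. The new point is then within $CY_hh/\sqrt{mh^{2s}}$ of $(\mu,\rho)$. This exceeds $h/8$ with probability at most $C/(mh^{2s})$. Summing over $h\ge xm^{-1/(2s)}$, we conclude as before.
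\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:root}]
\emph{Upper bound.} Under P2), the variable $\rho^{1-n}y_{n-1}$ is the sum of $e_1/\rho$ and an independent variable, so its density is bounded. Therefore
\[
y_n/y_{n-1}-\rho=(\mu+e_n)/y_{n-1}=O_p(|\rho|^{-n}).
\]
The other cases follow from Lemmas~\ref{l:design} and~\ref{l:upper}. Under P5) we use, for each $n$, the better of the two pairs. The pair $(k,k)$ is not needed when $\alpha\le1/2$. Indeed, $\Gamma(m)/\sqrt m$ is non-decreasing, so
\[
\Lambda_n\ge b_K\sqrt{n/K}\,\Gamma(k)\ge c_1\sqrt n\,\Gamma(k).
\]

\emph{Lower bound.} Let $(\mu,\rho)$ be the centre of $\Theta_n$. For $\eta\in(0,1]$ put
\begin{equation}\label{alt}
\delta=\eta/r_n,\qquad(\mu',\rho')=(\mu-\delta\nu,\ \rho+\delta).
\end{equation}
For large $n$ this point lies in $\Theta_n$, and $r_n(\rho')/r_n(\rho)\to1$ uniformly in $\eta$. The data are equivalent to $\epsilon_t=y_t-\mu-\rho y_{t-1}$, $t\le n$. With error density $f_\xi$, the two parameter points give the laws $P_0$ and $P_1$ of Lemma~\ref{l:tv}, with $d_t=\delta(y_{t-1}-\nu)$. We take $\xi$ fixed if $f$ is known and random otherwise.

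We show that, for each $\varepsilon>0$ and all large $n$,
\begin{equation}\label{tvfinal}
\TV(P_0,P_1)\le\varepsilon+C_\varepsilon\eta^{s/3}\qquad(0<\eta\le1).
\end{equation}
This suffices, since the two-point argument gives $\mathcal R_n(\eta/3)\ge\{1-\TV(P_0,P_1)\}/2$.

By \eqref{path} and Lemma~\ref{l:basic}\,iv), there is an event $G$ with $P_0(G^c)\le\varepsilon$ on which
\begin{equation}\label{envelope}
|y_{t-1}-\nu|\le CXv_t+|u_{t-1}|,\qquad\max_t|u_t|\le Cb_n .
\end{equation}
The terms involving $u_t$ are present only under P1) and P5), and
\[
(X,m,v_t)=\begin{cases}
(k,\ k,\ |\rho|^{t-1})&\text{under P1) and P5)},\\
(|\rho|^n,\ 1,\ |\rho|^{t-n})&\text{under P2)},\\
(n,\ n,\ 1)&\text{under P3)--P4)},\\
(k\rho^n,\ k,\ \rho^{t-n})&\text{under P6)}.
\end{cases}
\]
In every case $v_t\le1$, $\sum v_t^s\le Cm$ and $X\Gamma(m)\le r_n$. Up to a factor two, $V(h)$ is bounded by the sum of the contributions of the two terms in \eqref{envelope}. We check that each contribution, multiplied by $\sigma(h)$, is at most
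\begin{equation}\label{geom}
C\eta^s\min(h/h_*,h_*/h)^\gamma
\end{equation}
for some $h_*>0$ and a fixed $\gamma>0$. Lemma~\ref{l:tv} and a geometric sum then give \eqref{tvfinal}.

Put $d=1/\Gamma(m)$. For any $p\in[s,2]$, the first term contributes at most
\begin{equation}\label{first}
C\eta^sm\min\{(d/h)^s,(d/h)^p\}.
\end{equation}
There are three possibilities.
\begin{itemize}
\item If $\Gamma(m)=m^{1/(2s)}$, then $m\sigma(h)\le(h/d)^{2s}$. Any $p>2s$ gives \eqref{geom} with $h_*=d$.
\item If $\Gamma(m)=(mn)^{1/(1+4s)}$ and $s<1/4$, then $m\sigma(h)\le(h/d)^{1+4s}$. Any $p>1+4s$ gives \eqref{geom} with $h_*=d$.
\item If $\Gamma(m)=m^{1/2}N^{1-s}$ and $s>1/4$, then $md^2=N^{2s-2}$. Take $p=2$ and $h_*=1/N$, and use
\begin{equation}\label{crit}
\sigma(h)N^{2s-2}h^{-2}=\min\{(hN)^{2s-2},(hN)^{4s-1}\}.
\end{equation}
\end{itemize}

The second term contributes at most $\sum_tE_0[1_G\min(1,u_{t-1}^2/x^2)]$, where $x=h\Lambda_n/\eta$. Suppose first that $f$ is known or $s<1/4$, so that $\Lambda_n=b_k\Gamma(n)$. By Lemma~\ref{l:basic}\,iv) and Potter's bound, the sum is at most $Cn\min\{1,(b_k/x)^p\}$ for any fixed $p\in[s,2)$. This is bounded by \eqref{first} with $m=n$, and one of the first two possibilities applies.

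Suppose now that $f$ is unknown and $s>1/4$. Each summand is at most $Ck\,l(\bar x)/x^2$, where $\bar x=\max\{1,\min(x,b_n)\}$. This is trivial for $x<1$ and is Lemma~\ref{l:basic}\,iv) for $1\le x\le b_n$. For $x>b_n$ it follows from $u_t^2\le Cb_n^2\min(1,u_t^2/b_n^2)$ on $G$. Moreover,
\[
l(\bar x)\le C\,l(b_K)\max(1,hN/\eta)^{1-s}.
\]
This is clear if $K=n$. If $K=Nk$, then $x=b_KhN/\eta$ and it is Potter's bound. So the contribution is at most
\[
C\eta^2N^{2s-2}h^{-2}\max(1,hN/\eta)^{1-s}.
\]
By \eqref{crit}, its product with $\sigma(h)$ is at most $C\eta\min\{(hN)^{s-1},(hN)^{4s-1}\}$. This is of the form \eqref{geom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
Fix an integer $J$. Let $(\mu^{(i)},\rho^{(i)})$, $i=1,\dots,J$, be the points \eqref{alt} with $\eta=3ix_n$, and let $P^{(i)}$ be the corresponding mixtures over $\xi$. By \eqref{tvfinal}, $\TV(P_0,P^{(i)})\to0$. For large $n$ the events
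\[
E_i=\{r_n(\rho^{(i)})|\tilde\rho_n-\rho^{(i)}|\le x_n\}
\]
are disjoint, so $\sum_iP^{(i)}(E_i)\le1+o(1)$.

The function $q_n(\xi)=\inf_{\Theta_n}P_{f_\xi}(r_n|\tilde\rho_n-\rho|\le x_n)$ is an infimum of continuous functions and hence measurable. We have shown that $Eq_n(\xi)\le1/J+o(1)$ for every $J$. Thus $Eq_n(\xi)\to0$, and Fatou's lemma gives $\liminf_nq_n(\xi)=0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mu}]
\emph{Exponents.} Under P5) write
\[
r_n/k=\max\{\Lambda_n/k,\Gamma(k)\}=n^{\beta+o(1)}.
\]
If $s<1/4$, then $\beta\ge2/(1+4s)-\alpha/2>1/2$. If $s>1/4$, then
\[
\beta=\max\Big[\frac3{2+4s}-\frac\alpha2,\ \min\Big\{\frac\alpha{2s},\ \frac\alpha2+\frac{1-s}{1+2s}\Big\}\Big].
\]
So $\beta\le1/2$ if and only if
\[
\frac{2-2s}{1+2s}\le\alpha\le\max\Big\{s,\ \frac{4s-1}{1+2s}\Big\},
\]
and $\beta<1/2$ if and only if both inequalities are strict. For $s<1/2$ the lower end exceeds $1/2$ and the upper end is below $1/2$. For $s\ge1/2$ the maximum equals its second entry. Thus $\beta\le1/2$ exactly on $\mathcal A_s$, and $\beta<1/2$ exactly in its interior.

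\emph{Upper bound.} Let $\bar e=n^{-1}\sum e_t$ and $\bar y=n^{-1}\sum y_{t-1}$. For an estimator $\tilde\rho$ put $\tilde\mu=n^{-1}\sum(y_t-\tilde\rho y_{t-1})$. Then
\[
\tilde\mu-\mu=\bar e-(\tilde\rho-\rho)\bar y ,
\]
and $\bar e=O_p(\sqrt{l(b_n)/n})$ by Lemma~\ref{l:basic}\,ii). By \eqref{path}, the ratio $\bar y/r_n$ is
\[
O_p(1/\Lambda_n),\quad O_p(1/n),\quad O_p(1/\Gamma(n)),\quad O_p(k/r_n),\quad O_p\big(k/\{n\Gamma(k)\}\big)
\]
under P1), P2), P3)--P4), P5) and P6), respectively. Except under P5) with $\alpha\in\mathcal A_s$, each of these is $O_p(n^{-1/2-\gamma})$ for some $\gamma>0$. Theorem~\ref{t:root} now gives the upper bound in 1). It also gives $\mathcal R_n(\log n)\to0$ for the root. Hence some $\tilde\rho$ satisfies $r_n|\tilde\rho-\rho|\le\log n$ with probability tending to one, which proves 2).

\emph{Lower bound.} Under P5), the intercepts of the two points in \eqref{alt} differ by $|\delta\nu|\asymp\eta k/r_n$. So \eqref{tvfinal} gives the lower bound for the rate $r_n/k$. It remains to prove it for $\sqrt{n/l(b_n)}$ in all cases, which we do by the usual tilting argument.

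Fix one $f=f_\xi$ and put
\[
\chi_0(x)=\max\{-1,\min(1,x/b_n)\},\qquad\chi=\chi_0-\int\chi_0f,\qquad\tilde f=(1+\eta\chi)f.
\]
For small $\eta$, $\tilde f$ is a density. By \eqref{kar}, its mean is
\[
\tau=\eta\int x\chi_0(x)f(x)\,dx\asymp\eta\,l(b_n)/b_n\asymp\eta\sqrt{l(b_n)/n}.
\]
The function $\chi$ is bounded by $2$ and is $1$-Lipschitz. So the $L^2$ modulus of continuity of $\eta\chi f$ is at most $C\eta h^s$. Also $g(\cdot+\tau)/g\to1$ uniformly. By the slack in Lemma~\ref{l:prior}, $f_1=\tilde f(\cdot+\tau)$ belongs to $\F$ for small $\eta$ and large $n$.

The variables $y_t-\mu-\rho y_{t-1}$ are iid with density $f$ under $(\mu,\rho,f)$, and iid with density $\tilde f$ under $(\mu+\tau,\rho,f_1)$. The chi-square divergence for one observation is
\[
\eta^2\int\chi^2f\le C\eta^2l(b_n)/b_n^2\le C\eta^2/n .
\]
The two laws of the sample are therefore within $C\eta$ in total variation, and the two-point argument applies. Under P5) we use, for each $n$, the construction that corresponds to the smaller of the two rates.
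\end{proof}

\section{Concluding remarks}

Under C1)--C3) with $s\ne1/4$, Theorems~\ref{t:root} and~\ref{t:mu} give the best possible rates for the root and the intercept up to constants. The rates are minimax over $\F$. Special members of the class, such as densities with a jump, may allow faster estimation. Theorem~\ref{t:fixed} shows that the bound for the root already holds at almost every density of the family $f_\xi$.

Two questions remain open. At $s=1/4$ many scales contribute equally in \eqref{crit}, and we expect a logarithmic factor that we have not determined. In addition, our estimators are tuned to $s$, $g$ and the parameter set. We have not shown that a single procedure attains all the rates without this information.

\end{document}
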